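\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}

\title{Lossless dimensionality reduction and the width of deep autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a compact polyhedron in $\R^n$ embeds piecewise linearly in $\R^m$, where $n>m\ge6$. We ask how wide a leaky ReLU autoencoder with latent dimension $m$ must be to reproduce every such polyhedron with arbitrarily small uniform error. Width $n$ suffices if and only if $n\ge 2m$. For $n<2m$ the least sufficient width lies between $m+n/2-1$ and $2m$. Thus removing a single dimension can require layers half as wide again as the input, at any depth and for any latent code. We find the exact width for infinite families of dimensions, and find it to within one neuron when $m=2^s+1\ge17$ and $n\ge3m/2$. The lower bounds hold for all monotone activations and, less one neuron, for all continuous activations.
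\end{abstract}

\section{Introduction}

An autoencoder consists of an encoder $E:\R^n\to\R^m$ and a decoder $D:\R^m\to\R^n$, with $m<n$, such that $D\circ E$ is close to the identity on a dataset $K$. The intrinsic topology of $K$ restricts the latent dimension $m$ \cite{BHKR}. Yang \cite{Yang} pointed out that the position of $K$ in $\R^n$ also restricts the \emph{width}. If two parts of $K$ are linked with nonzero degree, an encoder of width $n$ with one of the usual monotone activations identifies a point of one part with a point of the other. So an encoder may have to expand its input before compressing it. Related linking obstructions appear in \cite{RL}.

How far must it expand? For classification one extra neuron is enough \cite{HS,YZZ}. An autoencoder has a harder task, since it must keep all distant points apart. It also has a freedom that is absent from approximation problems, since it may choose any latent code.

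Call a compact polyhedron $K\subset\R^n$ \emph{$m$-compressible} if it has a piecewise linear (PL) embedding in $\R^m$. For such data the latent dimension is no obstacle. Let $W(n,m)$ be the least $w$ such that every $m$-compressible $K\subset\R^n$ satisfies
\begin{equation}\label{eq:lossless}
\inf_{E,D}\ \max_{x\in K}\|D(E(x))-x\|=0,
\end{equation}
where $E$ and $D$ range over leaky ReLU networks of width at most $w$ and arbitrary depth. The input and output layers count towards the width, so $W(n,m)\ge n$. Our main results, proved in Section~\ref{sec:app}, are the following. In both, $n>m\ge6$.

\medskip
\textbf{Result 1.} $W(n,m)=n$ if and only if $n\ge2m$. If $n<2m$, then
\[
m+\frac n2-1\ \le\ W(n,m)\ \le\ 2m .
\]

In other words, the number of extra neurons lies between $(2m-n)/2-1$ and $2m-n$. Compression by a factor of two or more needs none, and the bounds are largest when the compression is mild. For example, some connected polyhedron in $\R^{1001}$ embeds in $\R^{1000}$ but cannot be encoded there with width less than $1500$.

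Let $\rho(m)$ be the Radon--Hurwitz number: $\rho(m)=8a+2^b$ when $m$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

\medskip
\textbf{Result 2.} $W(2m-1,m)=2m$, and $W(n,m)\le2m-1$ for $n\le2m-2$. If $3m/2\le n\le 2m-2$, then
\begin{align*}
W(n,m)&=2m-1 &&\text{when } 2m-n\le\rho(m)+1,\\
W(n,m)&\in\{2m-2,\,2m-1\} &&\text{when } m=2^s+1,\ s\ge4 .
\end{align*}

The lower bounds apply to the encoder and the decoder separately: each must be wide even if the other is an arbitrary continuous map. They hold for all monotone activations. They drop by at most one for arbitrary continuous activations, such as GELU, SiLU or the sine.

The closest earlier work concerns uniform approximation of prescribed maps $\R^n\to\R^m$. Width $n+m$ suffices for ReLU \cite{HS}. This is the dimension in which Klee's trick \cite{Klee} makes any two embeddings, one in $\R^n$ and one in $\R^m$, equivalent. Hwang \cite{Hwang} proved that width $\max(2n+1,m)$ suffices for leaky ReLU, and Puthawala et al.\ \cite{PLDH} studied the extension of embeddings of $\R^m$ to diffeomorphisms of $\R^n$ for $n\ge3m+1$. In the other direction, width $\max(n,m)+1$ is necessary when $m\le2n$ \cite{RCG}, and Chu and Weinkove \cite{CW} raised this to $n+\min(n,m)$ for $n\in\{2,3,4,7,8\}$. These lower bounds use a fixed, non-injective target map, so they do not apply to lossless encoding.

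Like \cite{CW}, we use odd maps on spaces of pairs of points, a classical tool of embedding theory \cite{Sk}. Our lower bound has two parts. A twist along a projective space produces an obstruction that survives the addition of many coordinates. A middle-dimensional skeleton, in the spirit of the van Kampen--Flores complexes, then prevents every latent code from reproducing the twist.

Section~\ref{sec:links} extends Yang's link pairs to links of higher order, and Section~\ref{sec:poly} constructs polyhedra that contain them. Section~\ref{sec:unknot} proves the unknotting theorem behind the upper bounds. Section~\ref{sec:app} applies both to neural networks.

\section{Links of higher order}\label{sec:links}

\subsection{The Euler class of an odd map}

Let $(T,T_0)$ be a finite CW pair with a free cellular involution $\tau$, and write
\[
H^*_\tau(T,T_0)=H^*(T/\tau,T_0/\tau;\Z_2).
\]
The double cover $T\to T/\tau$ defines a line bundle. Let $u$ be its first Stiefel--Whitney class.

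A continuous map $a:T\to\R^q$ is \emph{odd} if $a\circ\tau=-a$. It is then a section of the sum of $q$ copies of this line bundle. We call $a$ \emph{admissible} if it has no zero on $T_0$. In that case the Thom class pulls back to the relative Euler class
\[
e(a)\in H^q_\tau(T,T_0).
\]
We use the following standard properties \cite{MS}.
\begin{itemize}
\item[(E1)] The class $e(a)$ is natural for equivariant maps of pairs. It vanishes if $a$ has no zero. It depends only on the odd homotopy class of $a|_{T_0}:T_0\to\R^q\setminus\{0\}$.
\item[(E2)] $e(Ra)=e(a)$ for every invertible matrix $R$.
\item[(E3)] $e(a,b)=u^re(a)$ for every odd $b:T\to\R^r$.
\item[(E4)] If $T$ is a compact smooth manifold, $T_0=\partial T$, and $a$ is transverse to zero, then $e(a)$ is Poincar\'e--Lefschetz dual to $a^{-1}(0)/\tau$.
\end{itemize}
Every continuous $\phi:T\to\R^q$ gives an odd map $\Delta\phi=\phi-\phi\circ\tau$. We regard $z\in T$ as labelling the pair of points $\phi(z),\phi(\tau z)$.

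For a space $P$, put $\widetilde P=\{(x,y)\in P\times P:x\ne y\}$, with the involution that exchanges $x$ and $y$. If $P$ is a finite simplicial complex, let $T(P)\subset\widetilde P$ be the union of the cells $\alpha\times\beta$, where $\alpha$ and $\beta$ are disjoint simplices. It is an equivariant deformation retract of $\widetilde P$ \cite{Sk}. The $j$-skeleton of a complex $P$ is written $P^{(j)}$.

\subsection{Links and latent codes}

\begin{definition}\label{def:link}
An \emph{$m$-link of order $r\ge0$} in a compact set $K\subset\R^n$ consists of a pair $(T,T_0)$ as above, a continuous map $\phi:T\to\R^n$, and a closed set $A\subset T$ with $\phi(A)\subset K$, such that
\begin{itemize}
\item[(L1)] $T_0\subset A\cap\tau A$, and $\Delta\phi$ has no zero on $A\cap\tau A$;
\item[(L2)] $T^{(m+1)}\subset A\cup\tau A$;
\item[(L3)] $u^re(\Delta\phi)\ne0$.
\end{itemize}
\end{definition}

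The standard link pair gives order zero.

\begin{proposition}\label{prop:zero}
If $m<n<2m$, some $m$-compressible polyhedron in $\R^n$ has an $m$-link of order $0$.
\end{proposition}

\begin{proof}
Take a PL $m$-ball $B$ and a PL $(n-m)$-sphere $S$ in $\R^n$ that meet transversely in exactly one point, interior to $B$. Then $K=\partial B\sqcup S$ is $m$-compressible, because both spheres have dimension less than $m$. Put
\[
T=(B\times S)\sqcup(S\times B),\qquad T_0=\partial T,\qquad A=(\partial B\times S)\sqcup(S\times B).
\]
Let $\tau$ exchange the factors and let $\phi$ be the first projection. Then $A\cap\tau A=T_0$ and $A\cup\tau A=T$. The section $\Delta\phi$ has a single transverse zero on $T/\tau$, so $e(\Delta\phi)\ne0$.
\end{proof}

Condition (L2) controls all latent codes at once.

\begin{lemma}\label{lem:rigid}
Given an $m$-link, let $E:\R^n\to\R^m$ be a continuous map such that $\Delta(E\phi)$ has no zero on $A\cap\tau A$. Then $u\,e(\Delta(E\phi))=0$.
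\end{lemma}

\begin{proof}
Fix a metric on $T$ and define the odd function
\[
b(z)=\operatorname{dist}(z,A)-\operatorname{dist}(\tau z,A).
\]
Within $A\cup\tau A$ it vanishes only on $A\cap\tau A$. Hence $(\Delta(E\phi),b)$ has no zero on $A\cup\tau A$, and this set contains $T'=T^{(m+1)}\cup T_0$. By (E1) and (E3), the class
\[
u\,e(\Delta(E\phi))=e(\Delta(E\phi),b)\in H^{m+1}_\tau(T,T_0)
\]
restricts to zero on $(T',T_0)$. This restriction is injective, because $H^{m+1}_\tau(T,T')=0$.
\end{proof}

\section{A special polyhedron}\label{sec:poly}

In this section $k=n-m\ge1$. We write $\mathbf 1$ for the trivial line bundle, and $j\lambda$ for the sum of $j$ copies of a line bundle $\lambda$.

\begin{proposition}\label{prop:twist}
Put $p=\lceil m/2\rceil$ and assume $2p<n$. Let $X\subset\R^m$ be a closed smooth submanifold, and let $\lambda$ be a line bundle on $X$ with $w_1(\lambda)^r\ne0$. Suppose that the normal bundle of $X$ has a subbundle isomorphic to $\mathbf 1\oplus(k+1)\lambda$. Then some connected $m$-compressible polyhedron in $\R^n$ has an $m$-link of order $r$.
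\end{proposition}

\begin{proof}
We may assume that $X$ is connected.

\emph{Step 1: the twist.} Give $\lambda$ a metric, so that $\lambda\otimes\lambda=\mathbf 1$. Identify a tubular neighbourhood $N\subset\R^m$ of $X$ with the total space of
\[
\nu'\oplus\lambda\oplus\mathbf 1\oplus k\lambda,
\]
and write its points as $(x;z,s,t,v)$. Define $F:N\to N\times\R^k\subset\R^n$ by
\[
F(x;z,s,t,v)=\big((x;z,ts,t,v),\ sv\big),
\]
where $sv\in\lambda_x\otimes k\lambda_x=\R^k$. This is a fibrewise variant of the Whitney umbrella.

Let $Y=\{t=0,\ v=0\}$. The value of $F$ determines $x,z,t,v$, and outside $Y$ the linear map $s\mapsto(ts,sv)$ is injective. Therefore
\begin{equation}\label{eq:inj}
F^{-1}(F(y))=\{y\}\quad\text{and}\quad dF_y\text{ is injective}\qquad\text{for all }y\in N\setminus Y.
\end{equation}

\emph{Step 2: its Euler class.} Let $B=\{z=0,\ s=0,\ t^2+|v|^2\le1\}$. This is a disc bundle over $X$, and $\partial B$ misses $Y$. Give $Z=B\times S^{m-1}$ the antipodal involution of the second factor. The odd map
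\[
a:Z\to\R^n,\qquad a(b,\theta)=dF_b\theta,
\]
has no zero on $\partial Z$. In local bundle coordinates on the source and target of $F$, it reads
\[
(\theta_x,\ \theta_z,\ t\theta_s,\ \theta_t,\ \theta_v,\ v\theta_s).
\]
Its zero set in $Z/\tau=B\times\RP^{m-1}$ is thus $\{(x,\lambda_x):x\in X\}\cong X$. In the affine chart $\theta_s=1$ the displayed map is a coordinate projection, so the zero set is transverse. On it, $u$ restricts to $w_1(\lambda)$.

By Poincar\'e duality there is $\gamma\in H^*(X;\Z_2)$ with $\langle\gamma\, w_1(\lambda)^r,[X]\rangle=1$. Pull $\gamma$ back along $Z/\tau\to X$. By (E4), the class $\gamma u^re(a)$ takes the value $1$ on the relative fundamental class of $Z/\tau$. Hence
\begin{equation}\label{eq:ea}
u^re(a)\ne0\quad\text{in }H^*_\tau(Z,\partial Z).
\end{equation}

\emph{Step 3: the polyhedron.} Take a cubical grid in $\R^m$. Let $P$ be the union of the closed cubes that meet $B$, and $P_0$ the union of those that meet $\partial B$. These are neighbourhoods of $B$ and $\partial B$. For a fine grid, $P\subset N$ and $P_0\cap Y=\emptyset$. By \eqref{eq:inj} and compactness, there is $c>0$ with
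\[
\|F(x)-F(y)\|\ge c\|x-y\|\qquad(x\in P_0,\ y\in P).
\]
Choose $\varepsilon>0$ so small that $b\pm\varepsilon\theta$ is interior to $P$ for $(b,\theta)\in Z$, is interior to $P_0$ for $(b,\theta)\in\partial Z$, and
\begin{equation}\label{eq:secant}
\Big\|\frac{F(b+\varepsilon\theta)-F(b-\varepsilon\theta)}{2\varepsilon}-a(b,\theta)\Big\|<\|a(b,\theta)\|\quad\text{on }\partial Z.
\end{equation}

Extend $F$ smoothly from a neighbourhood of $P$ to a large cube. Subdivide the grid uniformly, and triangulate all small cubes in the standard way. As the mesh tends to zero, the derivative of the linear interpolant of $F$ converges uniformly to $dF$. Fix a subdivision whose simplices have diameter less than $\varepsilon$ and whose interpolant $G$ satisfies $\operatorname{Lip}(G-F)<c$. Move the images of the vertices into general position, keeping this inequality. Then
\begin{equation}\label{eq:sep}
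\text{every convex combination of $F$ and $G$ separates $x\in P_0$ from $y\in P\setminus\{x\}$.}
\end{equation}
Since $2p+2\le n+1$, the images of any $2p+2$ vertices are affinely independent. So $G$ is injective on $P^{(p)}$. By \eqref{eq:sep} it is injective on
\[
L=P_0\cup P^{(p)}\subset\R^m .
\]
Thus $K=G(L)$ is a connected $m$-compressible polyhedron.

\emph{Step 4: the link.} Put
\[
T=T(P),\qquad T_0=T(P_0),\qquad \phi(x,y)=G(x),\qquad A=\{(x,y)\in T:x\in L\}.
\]
Condition (L1) holds because $G$ is injective on $L$. A cell $\alpha\times\beta$ of dimension at most $m+1\le2p+1$ has a factor of dimension at most $p$, which gives (L2).

Points at distance $2\varepsilon$ lie in disjoint simplices. So $j(b,\theta)=(b+\varepsilon\theta,b-\varepsilon\theta)$ is an equivariant map $(Z,\partial Z)\to(T,T_0)$. By \eqref{eq:sep} and \eqref{eq:secant}, the maps $\Delta\phi\circ j$ and $a$ are homotopic on $\partial Z$ through odd maps without zeros. Hence $j^*e(\Delta\phi)=e(a)$, and \eqref{eq:ea} gives (L3).
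\end{proof}

Projective spaces will supply most of the manifolds $X$ that we need. For the last case of Result~2 we use a consequence of Mahowald's construction of the stable homotopy classes $\eta_s$. It is a form of the factorization of $\eta_s$ through the double transfer, which we recall from work of Minami; see also \cite{HK}. We include a derivation.

\begin{lemma}\label{lem:mahowald}
Let $q=2^s$ with $s\ge4$. There is a closed stably parallelizable $q$-manifold $M$ with classes $x,y\in H^1(M;\Z_2)$ such that $x^{q-1}y\ne0$.
\end{lemma}

\begin{proof}
We work stably and localize at $2$. Cohomology has coefficients $\Z_2$. Put $l=q/8$, and let $\mathcal B$ be the Brown--Gitler spectrum $B(l/2)$, with fundamental class $\iota\in H^0(\mathcal B)$. We use three theorems.
\begin{enumerate}
\item The group $H^{l-1}(\mathcal B)$ has order two, and $\iota:\mathcal B_l(C)\to H_l(C;\Z_2)$ is onto for every CW complex $C$ \cite{BG}.
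\item There is a map $f:\Sigma^{7l}\mathcal B\to S^0$ such that $Sq^q$ is nonzero on the bottom class of its mapping cone. The map is constructed in \cite{Mah}, and its source is identified in \cite{BP}.
\item There is a map $\kappa:\RP^\infty\to S^0$ through which every stable map from a connected finite CW complex to $S^0$ factors \cite{KP}.
\end{enumerate}
Embed $\RP^l$ in $S^{q+1}$ and let $C$ be the complement of an open tubular neighbourhood. It is connected, and it is stably the $q$-fold suspension of the Spanier--Whitehead dual of $\RP^l$.

Apply (1) to the fundamental class of $\RP^l$ and dualize. This gives $g:C\to\Sigma^{7l}\mathcal B$ such that $g^*\iota$ corresponds to the Thom class $U$ of the normal bundle of $\RP^l$. Since $l$ is a power of two, $Sq^{l-1}U=\bar w_{l-1}(\RP^l)U\ne0$. So $g^*$ is injective in degree $7l+l-1=q-1$.

By (2), $Sq^q$ is nonzero on the bottom class of the cone of $fg$. By (3), $fg=\kappa g'$ for some $g':C\to\RP^\infty$. Naturality of $Sq^q$ shows that $g'^*$ is nonzero on $H^{q-1}(\RP^\infty)$. The dual of $g'$ is therefore a map $S^q\to\RP^\infty\wedge\RP^l$ that is nonzero on $x^{q-1}y$, where $x$ and $y$ are the generators of degree one. Clear an odd denominator and apply the Pontryagin--Thom construction.
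\end{proof}

\begin{theorem}\label{thm:orders}
Let $6\le m<n<2m$ and $d=2m-n$. There is an $m$-compressible polyhedron in $\R^n$ with an $m$-link of order $r$
\begin{itemize}
\item[(a)] for some integer $r\ge\max(0,\,d/2-2)$;
\item[(b)] for $r=d-2$, if $2\le d\le m/2$ and $d\le\rho(m)+1$;
\item[(c)] for $r=d-3$, if $3\le d\le m/2$ and $m=2^s+1$ with $s\ge4$.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $d+k=m$. The hypothesis $2\lceil m/2\rceil<n$ of Proposition~\ref{prop:twist} fails only when $m$ is odd and $n=m+1$. We treat that case last.

(a) If $d=1$, use Proposition~\ref{prop:zero}. Otherwise put $r=\lfloor d/2\rfloor-1$, so that $m\ge2r+k+2$. Embed $X=\RP^r$ in $\R^m$, and let $\lambda$ be the tautological bundle. The normal bundle has rank at least $\dim X+k+2$. By general position it contains a copy of every bundle of rank $k+2$. So Proposition~\ref{prop:twist} applies.

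(b), (c) It suffices to find a closed $(d-2)$-manifold $X$ and a line bundle $\lambda$ such that $w_1(\lambda)^r\ne0$ and
\begin{equation}\label{eq:triv}
TX\oplus\mathbf 1\oplus(k+1)\lambda\ \text{ is trivial.}
\end{equation}
Indeed, Hirsch's theorem \cite{Hirsch} then immerses $X$ in $\R^m$ with normal bundle $\mathbf 1\oplus(k+1)\lambda$. Since $2\dim X<m$, a small perturbation is an embedding, and Proposition~\ref{prop:twist} applies.

For (b), take $X=\RP^{d-2}$ with its tautological bundle. The bundle in \eqref{eq:triv} is $m\lambda$. Since $d-1\le\rho(m)$, the Hurwitz--Radon theorem gives a bilinear map $\R^{d-1}\times\R^m\to\R^m$ without zero divisors. This map trivializes $m\lambda$.

For (c), take $M$ from Lemma~\ref{lem:mahowald} with $q=m-1$, and let $\lambda$ have $w_1(\lambda)=x$. Let $X\subset M$ be the zero set of a transverse section of $(k+1)\lambda$. It has dimension $d-2$ and is dual to $x^{k+1}$, so $x^{d-3}y$ is nonzero on $X$. The bundle in \eqref{eq:triv} is the restriction of the trivial bundle $TM\oplus\mathbf 1$.

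It remains to prove (a) for odd $m$ and $n=m+1$. Put $r=(m-5)/2=d/2-2$. The construction in (a), in dimensions $(n-1,m-1)$, gives $P,L,G$ and an $(m-1)$-link $(T,T_0,\phi,A)$ of order $r$. We take its cone.

Write points of the cone $CP$ as $[x,t]$, with apex at $t=1$, and put $\widehat G[x,t]=((1-t)G(x),t)$. Then $\widehat K=\widehat G(CL)\subset\R^n$ is $m$-compressible. Let $I=[-1,1]$ and $t_\pm=\max(\pm t,0)$, and define
\[
\widehat T=\big\{([x,t_+],[y,t_-]):(x,y)\in T,\ t\in I\big\}\subset\widetilde{CP}.
\]
Define $\widehat T_0$ from $T_0$ in the same way. The set $V\subset\widehat T$ where $t=\pm1$ consists of two copies of a subcomplex of $P$. As cells of $\widehat T$ take the simplices of $V$ and the products of cells of $T$ with $(-1,1)$. Let $\widehat\phi$ be $\widehat G$ applied to the first entry, and let $\widehat A$ be the set of pairs with first entry in $CL$.

Condition (L1) holds because $\widehat G$ is injective on $CL$. Every pair in $V$ contains the apex, and every other cell of dimension at most $m+1$ comes from $T^{(m)}\subset A\cup\tau A$. This gives (L2).

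The last coordinate of $\Delta\widehat\phi$ is $t$, and at $t=0$ the other coordinates form $\Delta\phi$. Under the relative homeomorphism
\[
(T\times I,\ T_0\times I\cup T\times\partial I)\to(\widehat T,\ \widehat T_0\cup V),
\]
the Euler class of $\Delta\widehat\phi$ therefore corresponds to that of $(\Delta\phi,t)$. This is the product of $e(\Delta\phi)$ with the Thom class of the interval bundle $(T\times I)/\tau\to T/\tau$. By the Thom isomorphism, $u^re(\Delta\widehat\phi)$ is nonzero in $H^{n+r}_\tau(\widehat T,\widehat T_0\cup V)$. That group injects into $H^{n+r}_\tau(\widehat T,\widehat T_0)$, because $\dim V\le m-1<n+r-1$. This proves (L3).
\end{proof}

\begin{remark}
For $3m/2\le n\le2m-2$ the examples can also be smooth manifolds. In this range $Y$ has codimension $k+1>p$, so a small translation of the triangulated grid makes $L$ miss $Y$. We can then use $F$ in place of $G$ and take $K=F(Q)$, where $Q\subset N\setminus Y$ is any compact smooth $m$-manifold with boundary that contains $L$.
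\end{remark}

\section{Unknotting of compressible polyhedra}\label{sec:unknot}

For $q\le w$ we regard $\R^q$ as a coordinate subspace of $\R^w$. An embedding $f:K\to\R^w$ has the odd \emph{secant map}
\[
\xi_f:\widetilde K\to S^{w-1},\qquad \xi_f(x,y)=\frac{f(x)-f(y)}{\|f(x)-f(y)\|}.
\]
For $K\subset\R^n$ and $w\ge n$, let $\deg_wK\in H^{w-1}(\widetilde K;\Z)$ be the pullback of the generator of $H^{w-1}(S^{w-1};\Z)$ under the secant map of the inclusion. This class contains the degrees of all link pairs in $K$. It vanishes when $w>n$, since the secant map is then not onto.

\begin{lemma}\label{lem:cohom}
Let $L\subset\R^m$ be a compact polyhedron, with $m\ge2$. Then $H^q(\widetilde L;\Gamma)=0$ for all $q\ge2m-1$ and all abelian groups $\Gamma$. Moreover, $H^{2m-2}(\widetilde L;\Z)$ is a free $\Z[\Z_2]$-module.
\end{lemma}

\begin{proof}
Regard $L$ as a subset of $S^m$, and let $\Omega=\widetilde{S^m}$. This is an orientable $2m$-manifold homotopy equivalent to $S^m$. Let $\Omega_i\subset\Omega$ consist of the pairs whose $i$th entry lies in $L$. Triangulate $\Omega$ so that $\Omega_1$ and $\Omega_2$ are subcomplexes.

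Each $\Omega_i$ is a bundle over $L$ with fibre $\R^m$. By Alexander duality for $L$, it has no cohomology in degrees at least $m$. Since $\Omega_1\cap\Omega_2=\widetilde L$, the Mayer--Vietoris sequence and the sequence of the pair give, for $q\ge m$,
\[
H^q(\widetilde L;\Gamma)\cong H^{q+1}(\Omega_1\cup\Omega_2;\Gamma)\cong H^{q+2}(\Omega,\Omega_1\cup\Omega_2;\Gamma).
\]
These isomorphisms commute with the involution up to sign. The last group vanishes when $q+2>2m$.

For $q+2=2m$ and $\Gamma=\Z$, the last group has one summand $\Z$ for each component of $\Omega\setminus(\Omega_1\cup\Omega_2)$ with compact closure in $\Omega$. Let $Y_1,\dots,Y_l$ be the components of $S^m\setminus L$. The components of $\Omega\setminus(\Omega_1\cup\Omega_2)$ are the sets $\widetilde{Y_i}$ and the sets $Y_i\times Y_j$ with $i\ne j$. The former do not have compact closure, and the involution permutes the latter freely.
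\end{proof}

\begin{lemma}\label{lem:odd}
Let $K$ be $m$-compressible, $m\ge2$, and let $w\ge2m-1$. Two odd maps $\widetilde K\to S^{w-1}$ that induce the same map on $H^{w-1}(\,\cdot\,;\Z)$ are homotopic through odd maps.
\end{lemma}

\begin{proof}
Replace $\widetilde K$ by the finite complex $T=T(K)$. For a $\Z[\Z_2]$-module $\Gamma$, let $\mathcal H^q(\Gamma)$ be the cohomology of $T/\tau$ with the corresponding local coefficients. The sequence $0\to\Gamma'\to\Z[\Z_2]\otimes\Gamma\to\Gamma\to0$ gives an exact sequence
\[
H^q(T;\Gamma)\xrightarrow{\ \mathrm{tr}\ }\mathcal H^q(\Gamma)\longrightarrow\mathcal H^{q+1}(\Gamma').
\]
Lemma~\ref{lem:cohom} and descending induction on $q$ show that $\mathcal H^q(\Gamma)=0$ for all $q\ge2m-1$ and all $\Gamma$. Consequently the transfer $\mathrm{tr}$ is onto in degree $2m-2$.

The obstructions to an odd homotopy lie in $\mathcal H^q(\pi_qS^{w-1})$ for $q\ge w-1$. These groups vanish unless $w=2m-1$ and $q=2m-2$. In that case the obstruction is a class $o\in\mathcal H^{2m-2}(\Z^-)$, where $\Z^-$ is the sign module. Its pullback to $T$ is the difference of the two pulled-back generators, which is zero.

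Write $o=\mathrm{tr}(x)$. The pullback of $o$ is $x-\tau^*x$, so $x$ is invariant. In a free $\Z[\Z_2]$-module every invariant element has the form $y+\tau^*y$. With coefficients $\Z^-$ we have $\mathrm{tr}(\tau^*y)=-\mathrm{tr}(y)$. Hence $o=0$.
\end{proof}

\begin{theorem}\label{thm:unknot}
Let $m\ge6$, let $K\subset\R^n$ be a compact polyhedron, and let $g:K\to\R^m$ be a PL embedding. If $w\ge\max(n,2m-1)$ and $\deg_wK=0$, then $g$ extends to a PL homeomorphism of $\R^w$ that is isotopic to the identity. The condition $\deg_wK=0$ holds whenever $w>n$ or $w\ge2m$.
\end{theorem}

\begin{proof}
The secant map of $g$ in $\R^w$ is not onto. By Lemma~\ref{lem:odd}, it is homotopic through odd maps to the secant map of the inclusion. Weber's theorem \cite{Weber,Sk} states that two PL embeddings of a compact polyhedron $K$ in $\R^w$ with this property are ambient isotopic if $2w\ge3\dim K+4$. Here $2w\ge4m-2\ge3m+4$. The last assertion was noted above for $w>n$, and follows from Lemma~\ref{lem:cohom} for $w\ge2m$.
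\end{proof}

\section{Applications to deep autoencoders}\label{sec:app}

A \emph{network} is a map
\[
A_l\circ\sigma_{l-1}\circ A_{l-1}\circ\cdots\circ\sigma_1\circ A_1,
\]
where each $A_i:\R^{n_{i-1}}\to\R^{n_i}$ is affine and each $\sigma_i$ applies a continuous function to each coordinate. These activations may differ from neuron to neuron. The \emph{width} is $\max(n_0,\dots,n_l)$. The network is \emph{monotone} if every activation is monotone. In a leaky ReLU network we allow the positive slope on the negative axis to depend on the layer, as in \cite{Hwang}.

The first part of the next lemma is the equivariant form of the homotopy arguments in \cite{Yang,RL}.

\begin{lemma}\label{lem:layers}
Let $(T,T_0)$ be as in Section~\ref{sec:links} and let $\phi:T\to\R^q$ be continuous. Let $\Phi:\R^q\to\R^{q'}$ be a network of width at most $w$ such that $\Delta(\Phi\phi)$ is admissible.
\begin{itemize}
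\item[(a)] If $\Phi$ is monotone, there is $R\in GL_w(\R)$ such that $R\Delta\phi$ and $\Delta(\Phi\phi)$ are homotopic as odd maps $T_0\to\R^w\setminus\{0\}$. In particular,
\begin{equation}\label{eq:conserve}
u^{w-q}e(\Delta\phi)=u^{w-q'}e(\Delta(\Phi\phi)).
\end{equation}
\item[(b)] For arbitrary continuous activations, \eqref{eq:conserve} holds with $w+1$ in place of $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Points that coincide at one layer coincide at all later layers. So the difference maps at all stages are admissible. It suffices to compare the difference maps $a,b:T\to\R^w$ before and after one step, padded with zeros.

(a) For an affine step, $b=Ma$ for a square matrix $M$. Since $T_0$ is compact, an invertible $R$ close to $M$ makes the straight homotopy from $Ra$ to $b$ free of zeros on $T_0$.

For an activation step, change the sign of $a_i$ whenever the $i$th activation is nonincreasing. Then $b_i\ne0$ implies $a_ib_i>0$. So the straight homotopy from $a$ to $b$ has no zero on $T_0$. Equation \eqref{eq:conserve} now follows from (E1)--(E3).

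(b) Only activation steps need a new argument. Put $c^i=(b_1,\dots,b_i,a_{i+1},\dots,a_w)$. Since $a_j=0$ implies $b_j=0$, each $c^i$ is admissible. The maps $(c^{i-1},b_i)$ and $(c^i,a_i)$ differ by a permutation of coordinates. Hence
\[
u\,e(c^{i-1})=e(c^{i-1},b_i)=e(c^i,a_i)=u\,e(c^i),
\]
and so $u\,e(a)=u\,e(b)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n>m$, and suppose that $K\subset\R^n$ has an $m$-link of order $r$. Then there is $\delta>0$ with the following property. Let $E:\R^n\to\R^m$ and $D:\R^m\to\R^n$ be continuous. Suppose that at least one of them is a monotone network of width at most $n+r$, or an arbitrary network of width at most $n+r-1$. Then
\[
\max_{x\in K}\|D(E(x))-x\|\ge\delta .
\]
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\|\Delta\phi\|\ge2\delta$ on the compact set $A\cap\tau A$. Suppose that the error is less than $\delta$. Then
\[
\|\Delta(DE\phi)-\Delta\phi\|<\|\Delta\phi\|\quad\text{on }A\cap\tau A.
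\]
So neither $\Delta(DE\phi)$ nor $\Delta(E\phi)$ has a zero there, and $e(\Delta(DE\phi))=e(\Delta\phi)$.

If $E$ is the narrow network, apply Lemma~\ref{lem:layers} to $E$ and $\phi$. If $D$ is, apply it to $D$ and $E\phi$. In either case
\[
u^re(\Delta\phi)=u^{n+r-m}e(\Delta(E\phi)).
\]
The left side is nonzero by (L3). The right side is zero by Lemma~\ref{lem:rigid}, since $n+r-m\ge1$. This is a contradiction.
\end{proof}

From width $2m-1$ on, the degree class is the only obstruction.

\begin{theorem}\label{thm:upper}
Let $n>m\ge6$, let $K\subset\R^n$ be $m$-compressible, and let $w\ge\max(n,2m-1)$. Then \eqref{eq:lossless} holds for leaky ReLU networks of width at most $w$ if and only if $\deg_wK=0$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:lossless} holds. Take $T=T_0=T(K)$ and $\phi(x,y)=x$. When the error is small enough, $\Delta(E\phi)$ has no zero. It takes values in a proper subspace of $\R^w$, so it is null-homotopic in $\R^w\setminus\{0\}$. By Lemma~\ref{lem:layers}(a), so is $\Delta\phi$. Hence $\deg_wK=0$.

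Conversely, let $H$ be the homeomorphism given by Theorem~\ref{thm:unknot}, and let $\pi_q$ denote projection onto $\R^q$. The maps
\[
E_0=\pi_m\circ H|_{\R^n},\qquad D_0=\pi_n\circ H^{-1}|_{\R^m}
\]
satisfy $D_0E_0=\mathrm{id}$ on $K$. For $w\ge7$, an orientation-preserving PL homeomorphism of $\R^w$ is a locally uniform limit of diffeomorphisms \cite{Connell,Muller}. Every $C^2$ diffeomorphism of $\R^w$ is a locally uniform limit of leaky ReLU networks of width $w$ \cite[Theorem 1]{Hwang}. So $E_0$ and $D_0$ are locally uniform limits of such networks, and \eqref{eq:lossless} follows.
\end{proof}

\begin{proof}[Proof of Results 1 and 2]
Theorem~\ref{thm:upper} and the last assertion of Theorem~\ref{thm:unknot} give $W(n,m)\le\max(n,2m)$. They also give $W(n,m)\le2m-1$ when $n\le2m-2$.

Let $n<2m$. By Theorem~\ref{thm:lower}, an $m$-link of order $r$ in an $m$-compressible polyhedron gives $W(n,m)\ge n+r+1$. So Theorem~\ref{thm:orders}(a) yields
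\[
W(n,m)\ge\max(n+1,\ m+n/2-1).
\]
This proves Result~1 and the value $W(2m-1,m)=2m$.

The condition $n\ge3m/2$ is the same as $2m-n\le m/2$. Parts (b) and (c) of Theorem~\ref{thm:orders} give the lower bounds $2m-1$ and $2m-2$ in Result~2. The case $2m-n=2$, which (c) omits, is covered by (b).
\end{proof}

\begin{remark}
Hwang's approximation theorem holds with width $w+1$ for ReLU. It holds with width $w+2$ for any continuous non-polynomial activation that is $C^1$ near a point where its derivative is nonzero \cite{Hwang}. For all these activations, which include the sigmoid, ELU, GELU and SiLU, the least sufficient width therefore lies between $m+n/2-2$ and $2m+2$ when $6\le m<n<2m$.
\end{remark}

\section{A summary}

Linked data force one extra neuron in classification. For lossless dimensionality reduction with $n<2m$, the number of extra neurons is of order $2m-n$, and for $n\ge2m$ it is zero. Neither depth, nor the choice of a continuous activation, nor the choice of latent code removes this cost.

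These are worst-case statements about the uniform error. We have not estimated the constant $\delta$ in Theorem~\ref{thm:lower}, and we claim no bound for mean errors. Outside the families in Result~2, the exact value of $W(n,m)$ for $n<2m$ is not determined here. In particular, we do not know whether $W(m+1,m)/m$ has upper limit $2$.

\begin{thebibliography}{99}
\small
\bibitem{BHKR} J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts, Topological obstructions to autoencoding, arXiv:2102.08380.
\bibitem{BG} E. H. Brown and S. Gitler, A spectrum whose cohomology is a certain cyclic module over the Steenrod algebra, \emph{Topology} 12 (1973), 283--295.
\bibitem{BP} E. H. Brown and F. P. Peterson, On the stable decomposition of $\Omega^2S^{r+2}$, \emph{Trans. Amer. Math. Soc.} 243 (1978), 287--298.
\bibitem{CW} B. Chu and B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229.
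\bibitem{Connell} E. H. Connell, Approximating stable homeomorphisms by piecewise linear ones, \emph{Ann. of Math.} 78 (1963), 326--338.
\bibitem{HS} B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.
\bibitem{Hirsch} M. W. Hirsch, Immersions of manifolds, \emph{Trans. Amer. Math. Soc.} 93 (1959), 242--276.
\bibitem{HK} D. J. Hunter and N. J. Kuhn, Mahowaldean families of elements in stable homotopy groups revisited, \emph{Math. Proc. Cambridge Philos. Soc.} 127 (1999).
\bibitem{Hwang} G. Hwang, Minimum width for deep, narrow MLP: a diffeomorphism approach, arXiv:2308.15873.
\bibitem{KP} D. S. Kahn and S. B. Priddy, The transfer and stable homotopy theory, \emph{Math. Proc. Cambridge Philos. Soc.} 83 (1978), 103--111.
\bibitem{Klee} V. L. Klee, Some topological properties of convex sets, \emph{Trans. Amer. Math. Soc.} 78 (1955), 30--45.
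\bibitem{Mah} M. Mahowald, A new infinite family in ${}_2\pi_*^s$, \emph{Topology} 16 (1977), 249--256.
\bibitem{MS} J. Milnor and J. Stasheff, \emph{Characteristic Classes}, Princeton University Press, 1974.
\bibitem{Muller} S. M\"uller, Uniform approximation of homeomorphisms by diffeomorphisms, \emph{Topology Appl.} 178 (2014), 315--319.
\bibitem{PLDH} M. Puthawala, M. Lassas, I. Dokmani\'c and M. de Hoop, Universal joint approximation of manifolds and densities by simple injective flows, arXiv:2110.04227.
\bibitem{RL} J. Ren and L.-H. Lim, Low-dimensional topology of deep neural networks, arXiv:2606.31856.
\bibitem{RCG} D. Rochau, R. Chan and H. Gottschalk, New advances in universal approximation with neural networks of minimal width, arXiv:2411.08735.
\bibitem{Sk} A. Skopenkov, Embedding and knotting of manifolds in Euclidean spaces, \emph{London Math. Soc. Lecture Note Ser.} 347 (2008), 248--342.
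\bibitem{Weber} C. Weber, Plongements de poly\`edres dans le domaine m\'etastable, \emph{Comment. Math. Helv.} 42 (1967), 1--27.
\bibitem{Yang} X.-S. Yang, Dimensionality reduction and width of deep neural networks based on topological degree theory, arXiv preprint, November 2025.
\bibitem{YZZ} X.-S. Yang, X. Zhou and Q. Zhou, Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$, arXiv:2604.21393.
\end{thebibliography}

\end{document}
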